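\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Proof}{{\noindent\bf Proof: }}
\newcommand{\EndProof}{\hfill$\bullet$\medskip}

\begin{document}
\begin{frontmatter}

\title{\LARGE\bf The Price of Rate-Bounded Disturbances in Leader-Follower Tracking:
Order-Optimal Errors under Noisy Relative Sensing and Ramp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how tightly a leader-follower network can be held together when the disturbances on all agents are bounded only in rate. The agents are $n$th-order integrators that start from rest in agreement, on a fixed connected undirected graph of depth $D$. The leader's total drive and the followers' disturbances change at rate at most $q$, and the followers' inputs at rate at most $(2+\eta)q$, with $0<\eta\le1$. Followers measure relative positions with noise at most $\varepsilon$ and exchange real-valued messages, both with delay $h$ per edge. All these parameters are known. We prove that, on every such graph, the smallest achievable worst-case error between neighbors is
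\[
\eta^{-n}\left[\varepsilon\log^{n+1}(2D)+qh^{n+1}D^{n}\right]
\]
up to factors that depend only on $n$. A nonlinear observer-based controller attains this order and, at the same time, the optimal order of the error relative to the leader. The matching lower bound comes from disturbances steered by a heavy-tailed random walk. We also show that, however small the delay, the error between neighbors grows at least as a power of $D$ for linear time-invariant controllers and for controllers that exchange no messages.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a leader-follower multi-agent system (MAS), most followers never see the leader. They must reproduce its motion from what their neighbors do and report, while disturbances push every agent off course. Two errors then matter. The \emph{tracking error} compares a follower with the leader. The \emph{spacing error} compares two neighbors, and it decides whether vehicles collide or links break. A design is useful for large networks only if the spacing error grows slowly with their size.

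Distributed observers give bounded errors under magnitude-bounded disturbances~\cite{Hong}. Yan and Fang~\cite{YF} posed a harder problem, in which the leader is disturbed too and the disturbances are bounded only in rate. They introduced distributed disturbance observers and proved bounded-error tracking for first- and second-order agents. Sliding-mode observers now recover such a leader exactly from noise-free data, at any order~\cite{ELE,AHC}, and their accuracy under noise and sampling is analyzed in~\cite{ELE}. These works study particular designs, with bounds or gains that depend on the spectrum of the graph. They do not identify the best possible accuracy.

Growth with network size is the subject of string stability. For chains of double integrators with relative sensing, many limitations of linear control are known~\cite{Seiler,Barooah,Middleton}. Farnam and Sarlette~\cite{FS} extended them to homogeneous nonlinear controllers with communication and a sampling period $\Delta t$. Their lower bound on the peak spacing error of $N$ vehicles has order $N\Delta t^2$. It vanishes with $\Delta t$, and they conjectured that string stability remains impossible in continuous time. A sharp answer is available in gradient clock synchronization~\cite{FanLynch,LLW,KuhnOshman}. In control terms, that problem concerns single integrators whose inputs and disturbances are bounded in magnitude, and the optimal spacing error is logarithmic in the diameter. Recent work reduces the coefficient of the logarithm when errors and drifts vary slowly~\cite{Lenzen}, still with inputs that may jump.

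We start from an observation in~\cite{YF}: the leader's input has a bounded rate because actuators have limited ramps. The followers' actuators are limited in the same way. What is the best accuracy that ramp-limited followers with noisy relative sensors can guarantee against rate-bounded disturbances?

We answer this question up to factors that depend only on the order $n$ of the agents. The setting is a fixed undirected graph of depth $D$, a start from rest, real-valued messages, and known bounds: $q$ on the disturbance rates, $\varepsilon$ on the noise, $h$ on the delay per edge, and $(2+\eta)q$ on the followers' ramps, where $0<\eta\le1$. On every such graph, the optimal worst-case spacing and tracking errors have the orders
\begin{align}\label{orders}
S_*=\eta^{-n}\left[\varepsilon\log^{n+1}(2D)+qh^{n+1}D^{n}\right],\qquad
E_*=\eta^{-n}\left[\varepsilon D+q(hD)^{n+1}\right],
\end{align}
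and one distributed controller attains both (Theorems~\ref{upper} and~\ref{lower}). When the delay term is negligible, the optimal spacing error thus grows as $\log^2D$ for first-order agents and as $\log^3D$ for second-order agents. In the same setting it grows at least as $D^n$ without messages, and at least as $D^{1/10}$ under linear time-invariant control (Theorem~\ref{restricted}). To our knowledge, neither the polylogarithmic upper bound nor the matching lower bound was known for any $n\ge1$.

The proofs use several earlier ideas. Triggers at many distance scales, and displacements hidden in measurement errors, come from clock synchronization~\cite{FanLynch,LLW,KuhnOshman}. The finite-propagation argument behind the delay term is in the spirit of~\cite{FS}. We also use McShane's extension formula~\cite{McShane} and a one-sided reproducing formula of the kind introduced by Rychkov~\cite{Rychkov}. The two main new ingredients are a disturbance observer that needs no ramp margin and loses no logarithmic factor, and a random-walk potential that adds up the controller's losses over all distance scales.

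Section~\ref{prelim} collects preliminaries. Section~\ref{design} presents the controller and bounds its errors. Section~\ref{limits} proves the matching lower bounds. Section~\ref{compare} treats the two restricted classes of controllers, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

The order of the agents is $n\ge1$, and $m=n+1$. The letters $C$ and $c$ denote positive constants that depend only on $n$. They may change from line to line unless they carry a subscript. For signals on $\mathbb R$, $\|\cdot\|$ is the supremum norm, $\|\cdot\|_1$ is the $L^1$ norm, and $*$ is convolution. We write $t_+=\max\{t,0\}$, and $\mathbf 1[\cdot]$ is an indicator.

\subsection{Graph Theory}

The agents are the vertices $0,1,\ldots,N$ of a fixed connected undirected graph, with $N\ge1$. Vertex $0$ is the leader. The neighbor set of $i$ is $\mathcal N_i$, and $d(i,j)$ is the graph distance. The \emph{depth} of agent $i$ is $d_i=d(0,i)$, and the depth of the graph is $D=\max_id_i$. Each follower $i$ has a chosen parent $\pi(i)\in\mathcal N_i$ of depth $d_i-1$.

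The leader is observed by its neighbors but relays nothing. Accordingly, a \emph{route} is a walk of length $\ell\ge0$ whose interior vertices are all followers. A shortest path to the leader is a route. Two routes joined at a follower form a route.

\subsection{Causal Smoothing}

Fix a smooth function $k$ supported in $[1,2]$, with $\int k=1$ and $\int t^jk(t)\,dt=0$ for $1\le j<n$. A bump function times a suitable polynomial has these properties. Put $k_T(t)=k(t/T)/T$. The value of $k_T*g$ at time $t$ uses $g$ only up to time $t-T$.

\begin{lemma}\label{kernel}
Let $T>0$ and $T/4\le T'\le2T$.
\begin{enumerate}
\item[(i)] $\|k_T^{(j)}\|_1\le CT^{-j}$ for $0\le j\le m$.
\item[(ii)] $\|g-k_T*k_T*g\|\le CT^n\|g^{(n)}\|$ for every $g\in\mathcal C^n$.
\item[(iii)] $k_T-k_{T'}=\Theta^{(n)}$ for a smooth, compactly supported $\Theta$ with $\|\Theta\|_1\le CT^n$ and $\|\dot\Theta\|_1\le CT^{n-1}$.
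\end{enumerate}
\end{lemma}

\Proof
Item (i) follows by scaling. The kernel $k*k$ has unit mass and vanishing moments of orders $1,\ldots,n-1$, so Taylor's formula gives (ii). The moments of $k_T-k_{T'}$ of orders $0,\ldots,n-1$ vanish. Its $n$-fold primitive $\Theta$ is therefore supported in $[T/4,4T]$, where $|\Theta|\le CT^{n-1}$ and $|\dot\Theta|\le CT^{n-2}$. This gives (iii).
\EndProof

\subsection{Assumptions}

Agent $i$ has a position $x_i$, an input $u_i$ and a disturbance $f_i$, all scalar. Numbers $q,\varepsilon,h>0$ and $0<\eta\le1$ are given.

\begin{assumption}\label{A1}
The signals $u_0+f_0$ and $f_1,\ldots,f_N$ are Lipschitz in time with constant $q$.
\end{assumption}

\begin{assumption}\label{A2}
The only measurements of follower $i$ are $y_{ij}=x_i-x_j+\nu_{ij}$ for $j\in\mathcal N_i$. The noises $\nu_{ij}$ are measurable and satisfy $\|\nu_{ij}\|\le\varepsilon$.
\end{assumption}

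\begin{assumption}\label{A3}
The network starts from rest: all $x_i$, $u_i$, $f_i$ and $\nu_{ij}$ vanish for $t\le0$.
\end{assumption}

A \emph{scenario} is a choice of $u_0+f_0$, $f_1,\ldots,f_N$ and the noises that satisfies these assumptions.

\section{Order-Optimal Leader-Follower Tracking}\label{design}

This section constructs a distributed controller whose errors have the orders~\eqref{orders}.

\subsection{Problem Formulation}

The agents obey
\begin{align}\label{plant}
x_i^{(n)}=u_i+f_i,\qquad i=0,1,\ldots,N.
\end{align}
Follower $i$ chooses its ramp $v_i$, and $u_i(t)=\int_0^tv_i$. A \emph{controller} gives each follower a deterministic rule for $v_i(t)$ and for the real-valued messages that it sends at time $t$. The rule may use the follower's own measurements, and the messages of neighboring followers, up to time $t-h$. Messages for $t\le0$ are fixed in advance. The rules may be nonlinear, time-varying and different for each follower, and they may depend on the graph and on all parameters. We assume that they are measurable, so that all signals depend measurably on time and on the scenario. Since $h>0$, the closed loop has a unique solution, obtained in steps of length $h$.

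A controller is \emph{admissible} if, in every scenario,
\begin{align}\label{ramp}
|v_i(t)|\le(2+\eta)q\qquad\text{for all $t$ and all $i\ge1$.}
\end{align}
Its worst-case spacing and tracking errors are
\[
S=\sup\ \max_{i,\ j\in\mathcal N_i}\|x_i-x_j\|,\qquad E=\sup\ \max_i\|x_i-x_0\|,
\]
with suprema over all scenarios. Clearly $E\le DS$. Dividing all signals by $q$ replaces $(q,\varepsilon)$ by $(1,\varepsilon/q)$. We therefore take $q=1$ in the design and in all proofs.

\begin{remark}\label{model}
Follower $i$ has to match the net disturbance $\varphi_i=u_0+f_0-f_i$, whose rate can reach $2q$. Thus $\eta$ is the spare ramp capacity. Differentiating~\eqref{plant} gives an $m$th-order integrator whose input and disturbance are bounded in magnitude, so all results hold for that model too. The case $m=2$ is the usual vehicle platoon with bounded accelerations. Compared with~\cite{YF}, our followers receive neither absolute positions nor the leader's input, but they know the bounds and start from rest. \hfill$\bullet$
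\end{remark}

\subsection{Proposed Algorithm}

Follower $i$ applies
\begin{align}\label{control}
u_i=\hat\varphi_i-\zeta_i^{(n)},
\end{align}
where $\hat\varphi_i$ is an estimate of $\varphi_i$ and $\zeta_i$ is a smooth position correction. Both vanish for $t\le0$. The estimate will use a ramp of at most $2$, and the correction a ramp of at most $\eta$. Set $\zeta_0=0$ and
\[
z_{ij}=y_{ij}+\zeta_i-\zeta_j,\qquad g_i=x_i-x_0+\zeta_i,\qquad w_i=g_i^{(n)}.
\]
Then $g_0=w_0=0$, and for every follower
\begin{align}\label{basic}
z_{ij}=g_i-g_j+\nu_{ij},\qquad w_i=\hat\varphi_i-\varphi_i .
\end{align}
So $w_i$ is the disturbance estimation error, and $g_i$ is the position error that it would cause if left uncorrected.

Both parts of~\eqref{control} are built from one recursion of Bellman--Ford type. Let $\gamma_{ij}$, for $i\ge1$ and $j\in\mathcal N_i$, be continuous signals that vanish for $t\le0$. For $K>0$ and $\beta\ge0$, define $p=\mathcal P[\gamma;K,\beta]$ by $p_0=0$ and
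\begin{align}\label{maxplus}
p_i(t)=\max\Big\{-\beta,\ \max_{j\in\mathcal N_i}\big[p_j(t-h)+\gamma_{ij}(t)-K\big]\Big\},\qquad i\ge1.
\end{align}
For $t\le0$ we set $p_i(t)=\max\{-\beta,-Kd_i\}$, which also satisfies~\eqref{maxplus}.

The controller works at the distance scales $2^s$, for $s=0,\ldots,J$ with $J=\lceil\log_2D\rceil$. Scale $s$ has the time constant
\[
\tau_s=(2^s\varepsilon)^{1/m}+2h\,2^{(J+3s)/4}.
\]
Since $m\ge2$,
\begin{align}\label{tau}
\tau_s^m\ge2^s\varepsilon,\qquad \tau_s\ge2^{s+1}h,\qquad 2^{1/m}\tau_s\le\tau_{s+1}\le2^{3/4}\tau_s .
\end{align}
The constants $A$, $C_1$ and $c_0\le1/2$ below depend only on $n$. They are fixed, in this order, in the analysis.

\emph{Disturbance observer.} For each $s$, the followers compute
\begin{align}\label{alarm}
\omega^s_{ij}=k_{\tau_s}^{(n)}*z_{ij},\qquad p^{s,\pm}=\mathcal P[\pm\omega^s;\,2^{-s}A\tau_s,\,0].
\end{align}
Follower $i$ has a \emph{positive alarm} at scale $s$ when $p_i^{s,+}\ge A\tau_s$, and a \emph{negative alarm} when $p_i^{s,-}\ge A\tau_s$. It looks at the smallest scale that has an alarm and sets
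\begin{align}\label{observer}
\dot{\hat\varphi}_i=\begin{cases}
-2&\text{if only the positive alarm is on at that scale,}\\
+2&\text{if only the negative alarm is on at that scale,}\\
0&\text{if both are on, or if no scale has an alarm.}
\end{cases}
\end{align}

\emph{Position correction.} The spare ramp is divided among the scales by setting
\begin{align}\label{param}
\eta_s=c_0\eta\left[\frac1{J+1}+\frac1{(J+1-s)^2}\right],\qquad
T_s=\frac{\tau_s}{\eta_s},\qquad \beta_s=C_1T_s^n\tau_s,\qquad K_s=2^{1-s}\beta_s .
\end{align}
We have $\eta_s\le1$ and $\eta_s\le\eta_{s+1}\le4\eta_s$. Hence $T_s\ge\tau_s$ and $T_s/4\le T_{s+1}\le2T_s$. Write $\psi_s=k_{T_s}$ for $s\le J$, and $\psi_{J+1}=0$.

A coarse estimate of $g_i$ is given by $r_0=0$ and $r_i=z_{i\pi(i)}+r_{\pi(i)}$. It satisfies $\|r_i-g_i\|\le\varepsilon D$. The followers refine it scale by scale:
\begin{subequations}\label{correction}
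\begin{align}
\gamma^s_{ij}&=(\psi_s-\psi_{s+1})*z_{ij}\quad(s<J),\qquad\gamma^J_{ij}=\psi_J*(z_{ij}-r_i+r_j),\\
\hat b^s&=\tfrac12\big(\mathcal P[\gamma^s;K_s,\beta_s]-\mathcal P[-\gamma^s;K_s,\beta_s]\big),\\
\zeta_i&=\psi_J*\psi_J*r_i+\sum_{s=0}^J(\psi_s+\psi_{s+1})*\hat b_i^s .\label{zeta}
\end{align}
\end{subequations}

This design respects the delay. Follower $i$ knows $z_{ij}$ up to time $t-h$, and all kernels vanish before $2h$. The value $r_i(t)$ is known to follower $i$ at time $t+hd_i$, and to its neighbors by time $t+h(D+1)\le t+T_J$. Each follower broadcasts $4J+6$ scalar signals, namely $\zeta_i$, the delayed $r_i$, and four states of~\eqref{maxplus} per scale. Beyond its own neighbors, it needs to know only $D$, its depth and its parent.

\subsection{Performance Analysis}

Unrolling~\eqref{maxplus} gives, for a follower $i$,
\begin{align}\label{unroll}
p_i(t)=\max\Big\{\sum_{l=0}^{\ell-1}\big[\gamma_{i_li_{l+1}}(t-lh)-K\big]-\beta\,\mathbf 1[i_\ell\ne0]\Big\},
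\end{align}
where the maximum is over all routes $i=i_0,\ldots,i_\ell$. Very long routes do not contribute, because $\gamma$ vanishes at negative times and $K>0$.

The first lemma shows that nearby followers make nearly the same estimation error.

\begin{lemma}\label{holder}
There is a constant $A$, depending only on $n$, for which the observer~\eqref{alarm}--\eqref{observer} satisfies
\begin{align}\label{holderbound}
\|w_i-w_j\|\le2A\tau_s(1+2^{-s}\ell),\qquad s=0,\ldots,J,
\end{align}
in every scenario, whenever a route of length $\ell$ joins $i$ and $j$.
\end{lemma}

\Proof
Whatever $A$ is, \eqref{basic} and~\eqref{observer} give $|\dot w_i|\le4$. Hence $\tilde w_i=k_{\tau_s}*w_i$ satisfies $\|\tilde w_i-w_i\|\le C\tau_s$ and $\|\dot{\tilde w}_i\|\le C$. Moreover,
\[
\omega_{ij}^s=\tilde w_i-\tilde w_j+k_{\tau_s}^{(n)}*\nu_{ij}.
\]
By~\eqref{tau}, the last term is at most $C\varepsilon\tau_s^{-n}\le C2^{-s}\tau_s$, and a time shift by $h$ changes $\tilde w_j$ by at most $Ch\le C2^{-s}\tau_s$. Telescoping along a route of length $\ell$ from a follower $i$ to an agent $j$ gives
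\begin{align}\label{routeerror}
\Big|\sum_{l=0}^{\ell-1}\omega^s_{i_li_{l+1}}(t-lh)-\big(w_i(t)-w_j(t)\big)\Big|\le C_0\tau_s(1+2^{-s}\ell).
\end{align}
We take $A=100C_0$.

Let $\rho(t)$ be the maximum of the ratios $(w_i(t)-w_j(t))/[\tau_s(1+2^{-s}\ell)]$ over all scales and routes. Only shortest routes matter, so $\rho$ is the maximum of finitely many Lipschitz functions. Also $\rho(0)=0$. Consider a time at which $1.01A<\rho<1.02A$, and let $(i,j,s,\ell)$ attain the maximum. Suppose that $i$ is a follower. We show that $\dot{\hat\varphi}_i=-2$.

First, \eqref{unroll} and~\eqref{routeerror} give
\[
p_i^{s,+}\ge(\rho-C_0)\tau_s(1+2^{-s}\ell)-2^{-s}A\tau_s\ell\ge A\tau_s .
\]
So $i$ has a positive alarm at scale $s$.

Next, take any route of length $\ell'$ from $i$ to an agent $i'$. We claim that
\begin{align}\label{exclusive}
w_{i'}-w_i\le0.97\rho\,\tau_{s'}(1+2^{-s'}\ell')\qquad\text{for all }s'\le s.
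\end{align}
Joining the two routes at $i$ gives $w_{i'}-w_j\le\rho\tau_s(1+2^{-s}(\ell+\ell'))$. Subtracting the equality for $w_i-w_j$ yields
\begin{align}\label{first}
w_{i'}-w_i\le\rho\tau_s2^{-s}\ell'.
\end{align}
For $s'<s$ this implies~\eqref{exclusive}, since $2^{-s}\tau_s\le2^{-1/4}2^{-s'}\tau_{s'}$ and $2^{-1/4}<0.85$. For $s'=s$ we also use
\begin{align}\label{second}
w_{i'}-w_i\le\rho\tau_s(4+0.85\cdot2^{-s}\ell').
\end{align}
If $s<J$, this follows from~\eqref{tau} and the definition of $\rho$ at scale $s+1$. If $s=J$, it holds because every agent has a route of length at most $2^J$ to the leader, so that $|w_i|,|w_{i'}|\le2\rho\tau_J$. Adding $4/5$ of~\eqref{first} and $1/5$ of~\eqref{second} proves~\eqref{exclusive}.

Now $0.97\rho+C_0<A$. By~\eqref{unroll}, \eqref{routeerror} and~\eqref{exclusive}, we get $p_i^{s',-}<A\tau_{s'}$ for all $s'\le s$. At the smallest scale with an alarm, only the positive alarm is therefore on, and $\dot{\hat\varphi}_i=-2$.

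Since $|\dot\varphi_i|\le2$, it follows that $\dot w_i\le0$ at almost every such time. This is trivially true if $i$ is the leader. By symmetry, $\dot w_j\ge0$. At almost every time, $\dot\rho$ equals the derivative of each ratio that attains the maximum. Thus $\dot\rho\le0$ almost everywhere on the set where $1.01A<\rho<1.02A$, and $\rho$ never exceeds $1.01A$.
\EndProof

As a consequence, at each scale the error splits into a part that varies slowly over the graph and a part that is small.

\begin{lemma}\label{split}
For each $s$ there are continuous signals $a_i$, with $a_0=0$, such that $\|w_i-a_i\|\le2A\tau_s$ for all $i$ and $\|a_i-a_j\|\le2A\,2^{-s}\tau_s$ on every edge.
\end{lemma}

\Proof
Put $B=2A\tau_s$ and $L=2^{-s}B$. Following~\cite{McShane}, define
\[
a_i=\min\Big\{Ld_i,\ \min_{j\ge1}\big[w_j+B+Ld(i,j)\big]\Big\}.
\]
This changes by at most $L$ along an edge. Lemma~\ref{holder} gives $|w_j|\le B+Ld_j$, so $a_0=0$ and $Ld_i\ge w_i-B$. A shortest path from $i$ to $j$ is either a route or two routes joined at the leader. Hence $w_i-w_j\le2B+Ld(i,j)$, and so $a_i\ge w_i-B$. The choice $j=i$ gives $a_i\le w_i+B$ for $i\ge1$.
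\EndProof

The next lemma shows that the recursion~\eqref{maxplus} recovers the edge differences of a bounded signal from inexact data, without exceeding the bound on that signal.

\begin{lemma}\label{recover}
Suppose that $\gamma_{ij}=b_i-b_j+\alpha_{ij}$, where
\begin{align}\label{hyp}
b_0=0,\qquad\|b_i\|\le\beta,\qquad h\|\dot b_i\|\le K/2,\qquad\|\alpha_{ij}\|\le K/2 .
\end{align}
Let $\hat b=\frac12(\mathcal P[\gamma;K,\beta]-\mathcal P[-\gamma;K,\beta])$. Then, for every $T\ge h\beta/K$,
\[
\|\hat b_i\|\le\beta,\qquad\|k_T*(\hat b_i-\hat b_j-\gamma_{ij})\|\le CK\qquad(i\ge1,\ j\in\mathcal N_i).
\]
\end{lemma}

\Proof
By symmetry it suffices to prove both bounds with $p=\mathcal P[\gamma;K,\beta]$ in place of $\hat b$. From~\eqref{hyp},
\[
\gamma_{ij}(t)-K\le b_i(t)-b_j(t-h).
\]
Telescoping in~\eqref{unroll} gives $p_i\le b_i$. Since $p_i\ge-\beta$, we obtain $\|p_i\|\le\beta$.

By~\eqref{maxplus}, the slack $\Delta_{ij}(t)=p_i(t)-p_j(t-h)-\gamma_{ij}(t)+K$ is nonnegative. If $j=0$, then $\Delta_{i0}\le b_i-\gamma_{i0}+K\le3K/2$. If $j$ is a follower, then $|\gamma_{ij}+\gamma_{ji}|\le K$, and so
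\[
\Delta_{ij}(t)\le\Delta_{ij}(t)+\Delta_{ji}(t)\le[p_i(t)-p_i(t-h)]+[p_j(t)-p_j(t-h)]+3K.
\]
The integral of each bracket over any interval is at most $2\beta h$. In both cases, the integral of $\Delta_{ij}$ over an interval of length $T$ is at most $4\beta h+3KT\le7KT$. The kernel $k_T$ is bounded by $C/T$ and is supported on an interval of length $T$. Hence $\|k_T*\Delta_{ij}\|\le CK$. Finally,
\[
\|k_T*(p_j-p_j(\cdot-h))\|\le h\beta\|\dot k_T\|_1\le CK.
\]
These two bounds and the definition of $\Delta_{ij}$ prove the claim.
\EndProof

We can now bound the closed-loop errors.

\begin{theorem}\label{upper}
Let Assumptions~\ref{A1}--\ref{A3} hold on a connected undirected graph of depth $D$, with $q,\varepsilon,h>0$ and $0<\eta\le1$. For suitable constants $A$, $C_1$ and $c_0$ that depend only on $n$, the controller~\eqref{control}, \eqref{alarm}--\eqref{correction} is admissible and satisfies
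\[
S\le CS_*,\qquad E\le CE_*,
\]
where $S_*$ and $E_*$ are given by~\eqref{orders}.
\end{theorem}

\Proof
We first verify~\eqref{hyp} for $\gamma^s$, $K_s$ and $\beta_s$. Until $c_0$ is chosen, the constants $C$ do not depend on it.

For $s<J$, write $\psi_s-\psi_{s+1}=\Theta^{(n)}$ by Lemma~\ref{kernel}(iii), and take $a_i$ from Lemma~\ref{split}. By~\eqref{basic}, we have $\gamma^s_{ij}=b_i-b_j+\alpha_{ij}$ with
\[
b_i=\Theta*(w_i-a_i),\qquad\alpha_{ij}=\Theta*(a_i-a_j)+(\psi_s-\psi_{s+1})*\nu_{ij}.
\]
For $s=J$, take instead $b_i=\psi_J*(g_i-r_i)$ and $\alpha_{ij}=\psi_J*\nu_{ij}$. By~\eqref{tau}, $h\le2^{-s}T_s$ and $2^s\varepsilon\le T_s^n\tau_s$. Lemmas~\ref{kernel} and~\ref{split}, together with $\|g_i-r_i\|\le2^J\varepsilon$, give in both cases
\[
\|b_i\|\le CT_s^n\tau_s,\qquad h\|\dot b_i\|+\|\alpha_{ij}\|\le C2^{-s}T_s^n\tau_s .
\]
Thus~\eqref{hyp} holds once $C_1$ is large enough. Since $h\beta_s/K_s=2^{s-1}h\le\tau_s$, Lemma~\ref{recover} applies with $T=T_s$ and, for $s<J$, with $T=T_{s+1}$. It yields
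\begin{align}\label{level}
\|\hat b_i^s\|\le\beta_s,\qquad\|(\psi_s+\psi_{s+1})*(\hat b_i^s-\hat b_j^s-\gamma^s_{ij})\|\le CK_s .
\end{align}

\emph{Ramp limit.} Lemma~\ref{holder} gives $\|w_i\|\le4A\tau_J$. Writing $r_i=g_i+(r_i-g_i)$ in~\eqref{zeta}, we find
\[
\|\zeta_i^{(m)}\|\le C\frac{\tau_J}{T_J}+C\frac{\varepsilon D}{T_J^m}+C\sum_{s=0}^J\frac{\beta_s}{T_s^m}\le C\sum_{s=0}^J\eta_s\le Cc_0\eta .
\]
Choose $c_0$ so that the right-hand side is at most $\eta$. Then $|v_i|\le|\dot{\hat\varphi}_i|+|\zeta_i^{(m)}|\le2+\eta$.

\emph{Spacing error.} Since $(\psi_s+\psi_{s+1})*(\psi_s-\psi_{s+1})=\psi_s*\psi_s-\psi_{s+1}*\psi_{s+1}$, the scales telescope:
\[
\psi_J*\psi_J*(r_i-r_j)+\sum_{s=0}^J(\psi_s+\psi_{s+1})*\gamma_{ij}^s=\psi_0*\psi_0*z_{ij}.
\]
By~\eqref{level}, $\zeta_i-\zeta_j$ differs from $\psi_0*\psi_0*z_{ij}$ by at most $C\sum_sK_s$. On an edge we have $\|w_i-w_j\|\le4A\tau_0$. By Lemma~\ref{kernel}(ii), $\psi_0*\psi_0*z_{ij}$ then differs from $g_i-g_j$ by at most $C(T_0^n\tau_0+\varepsilon)\le CK_0$. As $x_i-x_j=(g_i-g_j)-(\zeta_i-\zeta_j)$,
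\[
S\le C\sum_{s=0}^JK_s\le C\sum_{s=0}^J2^{-s}\tau_s^m\eta_s^{-n}
\le C\sum_{s=0}^J\left[\varepsilon+h^mD^n2^{-(J-s)/2}\right]\eta_s^{-n}.
\]
The last step uses $2^J\le2D$ and $3m/4-1\ge1/2$. For the first term in the bracket we use $\eta_s\ge c_0\eta/(J+1)$, and for the second $\eta_s\ge c_0\eta/(J+1-s)^2$. This gives
\[
S\le C\eta^{-n}\left[\varepsilon(J+1)^{n+1}+h^mD^n\right]\le CS_* .
\]

\emph{Tracking error.} We have $x_i-x_0=g_i-\zeta_i$. By~\eqref{zeta}, Lemma~\ref{kernel}(ii) and~\eqref{level},
\[
E\le CT_J^n\tau_J+C\varepsilon D+C\sum_{s=0}^J\beta_s\le C\sum_{s=0}^J\tau_s^m\eta_s^{-n}.
\]
Here $\tau_s^m\le2^{s-J}\tau_J^m$ by~\eqref{tau}, and $\eta_s\ge c_0\eta/(J+1-s)^2$. Hence $E\le C\eta^{-n}\tau_J^m\le CE_*$.
\EndProof

The proof explains the exponent $n+1$. About $\log D$ scales share the spare ramp, so a typical scale runs $\log D$ times slower than it could alone. This multiplies its error by $\log^nD$, and the errors of all scales add up. The next section shows that no other design avoids this cost.

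\section{Limits of Leader-Follower Tracking}\label{limits}

Fix an admissible controller. For $i\ge1$, let $U_i$ be the $m$-fold integral of $v_i$ from time $0$, and let $U_0=0$. The \emph{free motion} of agent $i$ is $F_i=x_i-U_i$. With $q=1$, a scenario is exactly a choice of noises bounded by $\varepsilon$ and of free motions with $|F_i^{(m)}|\le1$, all starting from rest. Put
\[
\xi_{ij}=F_i-F_j+\nu_{ij},\qquad\text{so that}\qquad y_{ij}=\xi_{ij}+U_i-U_j .
\]
Induction over time steps of length $h$ gives the following causality property.
\begin{enumerate}
\item[(P)] The ramps $v_i$ on $[0,t]$ are determined by the collection of all $\xi_{ij}$ on $[0,t]$.
\end{enumerate}
We also fix a shortest path $\Gamma$ from the leader to a follower of depth $D$.

\begin{theorem}\label{lower}
Let Assumptions~\ref{A1}--\ref{A3} hold on a connected undirected graph of depth $D$, with $q,\varepsilon,h>0$ and $0<\eta\le1$. Then every admissible controller satisfies
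\[
S\ge cS_*,\qquad E\ge cE_* .
\]
\end{theorem}

\Proof
Since $S\le2E\le2DS$, we may assume that both errors are finite. Part a) bounds $E$ and gives the delay term of $S_*$. Part b) constructs a random scenario, and Part c) derives the logarithmic term from it.

\emph{Part a):} Let $i$ be the last vertex of $\Gamma$, and let $\bar x_i$ be its trajectory in the zero scenario. Call $\tau>0$ a \emph{blind time} if, for every $t_0\ge0$, there is a scenario with $F_0=(t-t_0)_+^m/m!$ in which $x_i=\bar x_i$ up to time $t_0+\tau$. We claim that every blind time satisfies
\begin{align}\label{blind}
E\ge c\eta^{-n}\tau^m .
\end{align}

Since $\bar x_i$ is bounded, there is a time $t_1\ge\tau$ with $\bar x_i^{(n)}(t_1)\le\tau/2$. Take the scenario for $t_0=t_1-\tau$, and set $F_i^{(m)}=-1$ after $t_1$. The error $e=x_i-x_0$ then has $e^{(n)}(t_1)\le-\tau/2$. After $t_1$ it satisfies $e^{(m)}=v_i-2\le\eta$. Hence $e^{(n)}\le-\tau/4$ on an interval of length $\tau/(4\eta)$. The $n$th finite difference of $e$ across this interval gives
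\[
2^nE\ge\frac\tau4\left(\frac\tau{4n\eta}\right)^n,
\]
which is~\eqref{blind}.

The number $hD$ is a blind time. Indeed, perturb only the leader. By induction on $l$, the positions and messages of all agents of depth at least $l$ are unchanged up to time $t_0+lh$.

The number $\tau=(\varepsilon D)^{1/m}$ is also a blind time. Take $F_j=(1-d_j/D)(t-t_0)_+^m/m!$ for all $j$. Up to time $t_0+\tau$, neighboring free motions differ by at most $\varepsilon$, so the noise can keep $\xi=0$. Since $F_i=0$, property (P) gives $x_i=\bar x_i$ up to that time.

Applying~\eqref{blind} to both blind times, we obtain
\begin{align}\label{easy}
E\ge cE_*,\qquad S\ge E/D\ge c\eta^{-n}\left(\varepsilon+h^mD^n\right).
\end{align}

\emph{Part b):} A random walker will move along $\Gamma$. Shortly before it lands on an agent, the disturbance pushes that agent back while the noise hides the push.

The jump sizes follow the Sibuya law~\cite{Sibuya}, defined by $\sum_{l\ge1}\sigma_lz^l=1-(1-z)^{1/m}$. The binomial series gives
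\begin{align}\label{sibuya}
\sigma_l=\frac{Q_l}{ml},\qquad Q_l=\sum_{j\ge l}\sigma_j=\prod_{j=1}^{l-1}\Big(1-\frac1{mj}\Big),\qquad\tfrac12l^{-1/m}\le Q_l\le l^{-1/m}.
\end{align}
The upper bound uses $1-1/(mj)\le(1+1/j)^{-1/m}$. The lower bound uses $1-1/m\ge1/2$ and, for $j\ge2$, $1-1/(mj)\ge(1-1/j)^{1/m}$.

Let $X_t$ be a right-continuous walk on $\mathbb Z$ that jumps to the right at Poisson rate $\lambda$, with independent jump sizes of law $(\sigma_l)$. Let $X_0$ be independent of the jumps and uniform on $\{0,\ldots,2D-1\}$. Then $X_t\bmod2D$ is uniform at all times. The rate is chosen later, subject to
\begin{align}\label{rate}
0<\lambda\varepsilon^{1/m}\le1/4 .
\end{align}
Let $\iota(x)$ be the vertex of $\Gamma$ whose depth is the distance from $x$ to $2D\mathbb Z$. The agents $\iota(x)$ and $\iota(x+1)$ are always neighbors.

Put $\theta_l=(\varepsilon l/4)^{1/m}$. A jump of size $l$ at time $t^*$ has the \emph{window} $(t^*-\theta_l,t^*)$. We call the jump \emph{good} if
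\begin{align}\label{good}
l\le D/4,\qquad t^*\ge\theta_l,\qquad(X_{t^*-\theta_l}\bmod2D)\le D/2,\qquad X_{t^*-}-X_{t^*-\theta_l}\le l .
\end{align}
On the closed window of a good jump, $X_t\bmod2D$ is nondecreasing, stays in $[0,D]$, and equals the depth of $\iota(X_t)$.

Define a function $\chi\in\mathcal C^n$ by
\[
\chi(t)=0\quad(t\le-1),\qquad\chi(t)=-\frac{c_2}{n!}t^n(1+t)^m\quad(-1\le t\le0),\qquad\chi(t)=-\frac{c_2}{n!}t^n\quad(t\ge0),
\]
where $c_2$ is so small that $|\chi|\le1$ and $|\chi^{(m)}|\le1$ on $(-1,0)$. To a good jump that lands at depth $d^*$ we attach the \emph{pulse}
\[
\Lambda(i)\,\theta_l^m\,\chi\Big(\frac{t-t^*}{\theta_l}\Big),\qquad\Lambda(i)=\Big(1-\frac{2|d_i-d^*|}{l}\Big)_+ .
\]
Its $m$th derivative is bounded by $1$ and vanishes outside the window. Two further properties hold.
\begin{enumerate}
\item[(i)] During the window, the leader and the agent $\iota(X_t)$ have depth at most $d^*-l$. So $\Lambda$ vanishes at both.
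\item[(ii)] Pulses with overlapping windows act on disjoint sets of agents. To see this, let the later jump have size $l$ and land at depth $d^*$. The earlier jump lies in its window. By~\eqref{good}, it has size at most $l$ and lands at depth at most $d^*-l$. Its pulse thus acts only at depths less than $d^*-l/2$, while the later pulse acts only at depths greater than $d^*-l/2$.
\end{enumerate}

Now define the scenario. For the leader, $F_0=t_+^m/m!$. For a follower $i$, let $F_i$ be the sum of all pulses and of the $m$-fold integral, from time $0$, of $-\mathbf 1[\iota(X_t)=i]$. By (i) and (ii), $|F_i^{(m)}|\le1$.

Let $W_i(t)$ be the sum of the pulses whose jumps are still to come, meaning $t^*>t$, and set $\nu_{ij}=W_j-W_i$. Each such pulse changes by at most $(2/l)\theta_l^m=\varepsilon/2$ along an edge. By (ii), at most two of them are nonzero at the ends of a given edge at a given time. Hence $\|\nu_{ij}\|\le\varepsilon$, and almost every path of the walk gives a valid scenario.

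\emph{Part c):} In this scenario $\xi_{ij}=(F_i-W_i)-(F_j-W_j)$, and $F-W$ on $[0,t]$ depends only on the walk on $[0,t]$. By (P), the ramps are adapted to the filtration of the walk. So are the \emph{apparent errors}
\[
\tilde e_i=x_i-x_0-W_i=U_i+(F_i-W_i)-F_0 .
\]
Put $G_j(x,t)=\tilde e_{\iota(x)}^{(j)}(t)$. These functions have the following properties.
\begin{enumerate}
\item[(1)] $G_0,\ldots,G_{n-1}$ are continuous in $t$. The function $G_n$, taken right-continuous, jumps only at good jumps of the walk. At the landing point, its jump is $-c_2\theta_l$.
\item[(2)] Between jumps, $G_m(X_t,t)\le\eta$ almost everywhere. Indeed, it equals $v_i-2$ if $i=\iota(X_t)$ is a follower, and it equals $0$ if $i$ is the leader.
\item[(3)] $|G_0(x,t)-G_0(x+1,t)|\le S+\varepsilon$.
\item[(4)] $G_0,\ldots,G_n$ are bounded by a deterministic constant. For $x_i-x_0$, this follows from the Landau--Kolmogorov inequality, since $\|x_i-x_0\|\le DS$ and its $m$th derivative is bounded by $4+\eta$. For $W_i$, it follows from (ii) and $l\le D/4$.
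\end{enumerate}

On bounded sequences define $(\mathcal LG)(x)=\sum_l\sigma_l[G(x)-G(x+l)]$. The walk has generator $-\lambda\mathcal L$. The operator $\mathcal L$ is the absolutely convergent series $(1-z)^{1/m}$ evaluated at the unit shift. Therefore
\[
(\mathcal L^mG)(x)=G(x)-G(x+1).
\]
Consider the potential
\[
\Phi=\sum_{j=0}^n(\lambda\mathcal L)^jG_{n-j},
\]
which is bounded by (4). Between jumps the sum telescopes:
\[
\partial_t\Phi-\lambda\mathcal L\Phi=G_m-\lambda^m\mathcal L^mG_0 .
\]
By (2) and (3), the right-hand side is at most $\eta+\lambda^m(S+\varepsilon)$ at $x=X_t$. By (1), a jump of size $l$ at time $t$ changes $\Phi(X_t,t)$ by
\[
\Phi(X_{t-}+l,t-)-\Phi(X_{t-},t-)-c_2\theta_l\,\mathbf 1[\Omega_{t,l}],
\]
where $\Omega_{t,l}$ is the event that~\eqref{good} holds with $t^*=t$. For each $l$, this expression is predictable, and it is bounded uniformly in $l$. The compensation formula for marked Poisson processes~\cite[Ch.~VIII]{Bremaud} says that the expected sum of such an expression over the jumps equals its expected integral against $\lambda\sigma_l\,dt$. Hence, for every $T>0$,
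\begin{align}\label{dynkin}
\mathbb E\,\Phi(X_T,T)-\mathbb E\,\Phi(X_0,0)\le T\left[\eta+\lambda^m(S+\varepsilon)\right]-c_2\lambda\sum_{l\le D/4}\sigma_l\theta_l\int_0^T\mathbb P(\Omega_{t,l})\,dt .
\end{align}

Let $l\le D/4$ and $t\ge\theta_l$. The third condition in~\eqref{good} has probability at least $1/4$ and is independent of the increment $Y=X_{t-}-X_{t-\theta_l}$. Since $\min\{\cdot,l\}$ is subadditive, \eqref{sibuya} and~\eqref{rate} give
\[
\mathbb P(Y>l)\le\frac{\mathbb E\min\{Y,l\}}l\le\frac{\lambda\theta_l}l\sum_{j=1}^lQ_j\le2\lambda\theta_ll^{-1/m}\le\frac12 .
\]
Thus $\mathbb P(\Omega_{t,l})\ge1/8$. Also $\sigma_l\theta_l\ge\varepsilon^{1/m}/(4ml)$. Divide~\eqref{dynkin} by $T$ and let $T\to\infty$. With $c_3=c_2/(32m)$ and $H=\sum_{l\le D/4}1/l$, we obtain
\[
c_3\lambda\varepsilon^{1/m}H\le\eta+\lambda^m(S+\varepsilon).
\]
If $c_3H\ge8\eta$, the choice $\lambda\varepsilon^{1/m}=2\eta/(c_3H)$ satisfies~\eqref{rate}. It gives
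\begin{align}\label{key}
S+\varepsilon\ge\varepsilon\,\eta^{-n}\left(c_3H/2\right)^{n+1}.
\end{align}

Finally, $H\ge\log(D/4)$ and $\eta\le1$. So there is a $D_0$, depending only on $n$, such that $c_3H\ge8\eta$ and $H\ge c\log(2D)$ for $D\ge D_0$. By~\eqref{easy} we have $\varepsilon\le CS$, and~\eqref{key} then yields $S\ge c\eta^{-n}\varepsilon\log^{n+1}(2D)$ for these $D$. For $D<D_0$, the same bound follows directly from~\eqref{easy}. Combining it with the delay term in~\eqref{easy} proves $S\ge cS_*$.
\EndProof

Theorems~\ref{upper} and~\ref{lower} show that the graph affects the optimal orders only through its depth. They also show that some spare ramp is necessary. A controller with ramp limit $2q$ is admissible for every $\eta>0$, so its worst-case errors are infinite.

\begin{remark}
Parts b) and c) use only property (P) and the ramp limit. Hence~\eqref{key} holds for every $\eta>0$ with $c_3H\ge8\eta$, and it holds for any well-posed centralized controller without delay. Take $m=2$ in Remark~\ref{model}. For fixed positive bounds on accelerations, disturbances and relative sensor noise, no deterministic causal controller keeps the peak spacing error of a platoon bounded independently of its length. This proves a version of the continuous-time conjecture in~\cite{FS}, under the added hypotheses of bounded actuation and noisy sensing, and without their homogeneity assumption. \hfill$\bullet$
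\end{remark}

\section{Comparison with Restricted Controllers}\label{compare}

The controller of Section~\ref{design} exchanges messages and is nonlinear. We now bound what can be achieved without these features. Call a controller \emph{linear time-invariant} (LTI) if the map $\xi\mapsto v$ in (P) is linear and commutes with time shifts. This is the case when all its rules are linear and time-invariant and start from rest.

\begin{theorem}\label{restricted}
Under the hypotheses of Theorem~\ref{lower}, and for every $h>0$, the following bounds hold.
\begin{enumerate}
\item[a)] An admissible controller that sends no messages has $S\ge c\eta^{-n}\varepsilon D^n$.
\item[b)] An admissible LTI controller has $S\ge c\varepsilon D^{1/10}$.
\end{enumerate}
\end{theorem}

\Proof
We may again assume $S<\infty$.

\emph{Part a):} Put $\theta=(\varepsilon/6)^{1/m}$. By~\eqref{blind} and $S\ge E/D$, it suffices to show that $D\theta$ is a blind time. Take $F_0=(t-t_0)_+^m/m!$ and $F_j=0$ for $j\ge1$. Until time $t_0+d_j\theta$, give follower $j$ the noises that keep its measurements at their values in the zero scenario, clipped to $[-\varepsilon,\varepsilon]$. Afterwards its noises are zero. Since $h>0$, this defines a scenario step by step.

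Suppose that all agents of depth at least $l$ move as in the zero scenario up to time $t_0+l\theta$. This is true for $l=0$. Their deviations have $m$th derivatives bounded by $6$. During the next $\theta$ time units, the deviations are therefore at most $6\theta^m/m!\le\varepsilon/2$. Followers of depth at least $l+1$ sense only such agents, so their noises are not clipped. They receive no messages, and so they move as in the zero scenario up to time $t_0+(l+1)\theta$. Induction on $l$ proves the claim.

\emph{Part b):} Let $R$ be the least positive multiple of $3$ with $R\ge9S/\varepsilon$. We show that $R^{10}>D$. Since $R\le9S/\varepsilon+3$ and $\varepsilon\le CS$, this proves the assertion.

Suppose that $R^{10}\le D$. For $s=0,\ldots,10$, put $\ell_s=R^{10-s}$ and define $\vartheta_s$ by $\vartheta_s^m/m!=3S\ell_s$. We choose nested intervals of depths $I_0\supset\cdots\supset I_{10}$, with integer endpoints and lengths $\ell_s$, starting from $I_0=[0,\ell_0]$.

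Given $I_s$ with $s\le9$, let $\Lambda_s(j)$ be the continuous function of $d_j$ that equals $0$ before the middle third of $I_s$, equals $1$ after it, and is affine on it. \emph{Test $s$} is the noise-free scenario $F_j=\Lambda_s(j)t_+^m/m!$. Take vertices $j$ and $j'$ of $\Gamma$ in the first and last thirds of $I_s$. Since $|x_{j'}-x_j|\le S\ell_s$, we have
\[
U_j(\vartheta_s)-U_{j'}(\vartheta_s)\ge2S\ell_s .
\]
Hence, in one of these two thirds, every vertex $j$ of $\Gamma$ satisfies $|U_j(\vartheta_s)|\ge S\ell_s=\vartheta_s^m/(3\,m!)$. Choose $I_{s+1}$ inside that third.

Fix a vertex $i$ of $\Gamma$ with depth in $I_{10}$. It is a follower, because $U_0=0$. In each test $s$ there is a time $t_s\in[0,\vartheta_s]$ with $|v_i(t_s)|\ge1/3$. Modify test $s$ by setting $F^{(m)}=0$ after time $(t_s-\vartheta_{s+1})_+$. Let the noise keep $\xi$ unchanged up to time $t_s$ and vanish afterwards. This noise is confined to edges in the middle third of $I_s$, and its size is at most
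\[
\frac3{\ell_s}\cdot\frac{\vartheta_{s+1}^m}{m!}=\frac{9S}R\le\varepsilon .
\]
By (P), $v_i(t_s)$ is unchanged.

Delay each modified test so that $t_s$ moves to $\vartheta_0$, and multiply it by the sign of $v_i(t_s)$. The disturbance rates of the ten tests now lie in the disjoint time intervals $(\vartheta_0-\vartheta_s,\vartheta_0-\vartheta_{s+1})$. Their noises lie on disjoint sets of edges. Their sum is therefore a scenario. By linearity it gives $v_i(\vartheta_0)\ge10/3>2+\eta$, which contradicts~\eqref{ramp}.
\EndProof

Suppose that the links are fast, in the sense that $qh^{n+1}D^n\le\varepsilon$. Cooperative estimation then lowers the growth of the spacing error from at least $D^n$ to $\log^{n+1}D$. This quantifies the benefit of the distributed disturbance estimation proposed in~\cite{YF}. Part b) shows that an LTI design cannot obtain the full benefit. The exponent $1/10$ is not optimized.

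\section{Conclusion}\label{conclusion}

We have determined the optimal worst-case spacing and tracking errors for ramp-limited integrator networks with rate-bounded disturbances, noisy relative sensing and delays. The bounds hold on every fixed connected undirected graph, and they match up to factors that depend only on the order $n$ of the agents. Sensor noise contributes a spacing error of order $\eta^{-n}\varepsilon\log^{n+1}(2D)$. An observer-based controller attains this with $O(\log 2D)$ broadcast signals per follower, and even a centralized controller cannot improve its order.

The results concern the response from rest, with known parameter bounds and real-valued messages, and the constants in the design are conservative. Recovery from large initial errors, directed or switching graphs, and finite data rates are not covered and are natural next questions.

\begin{thebibliography}{99}

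\bibitem{Hong} Y.~Hong, G.~Chen, L.~Bushnell, Distributed observers design for leader-following control of multi-agent networks, Automatica 44 (2008) 846--850.

\bibitem{YF} C.~Yan, H.~Fang, A new encounter between leader-follower tracking and observer-based control: Towards enhancing robustness against disturbances, arXiv:1905.04399 (2019).

\bibitem{ELE} R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, E.~Usai, H.~Haimovich, Exact leader estimation: A new approach for distributed differentiation, International Journal of Robust and Nonlinear Control (2025), arXiv:2502.09529.

\bibitem{AHC} R.~Aldana-L\'opez, Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems, arXiv:2609.12250 (2026).

\bibitem{Seiler} P.~Seiler, A.~Pant, K.~Hedrick, Disturbance propagation in vehicle strings, IEEE Transactions on Automatic Control 49 (2004).

\bibitem{Barooah} P.~Barooah, J.~P.~Hespanha, Error amplification and disturbance propagation in vehicle strings with decentralized linear control, in: Proceedings of the IEEE Conference on Decision and Control, 2005.

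\bibitem{Middleton} R.~H.~Middleton, J.~H.~Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, IEEE Transactions on Automatic Control 55 (2010).

\bibitem{FS} A.~Farnam, A.~Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.

\bibitem{FanLynch} R.~Fan, N.~Lynch, Gradient clock synchronization, in: Proceedings of the ACM Symposium on Principles of Distributed Computing, 2004.

\bibitem{LLW} C.~Lenzen, T.~Locher, R.~Wattenhofer, Tight bounds for clock synchronization, Journal of the ACM 57 (2) (2010).

\bibitem{KuhnOshman} F.~Kuhn, R.~Oshman, Gradient clock synchronization using reference broadcasts, arXiv:0905.3454 (2009).

\bibitem{Lenzen} C.~Lenzen, Gradient clock synchronization with practically constant local skew, arXiv:2511.01420 (2025).

\bibitem{McShane} E.~J.~McShane, Extension of range of functions, Bulletin of the American Mathematical Society 40 (1934) 837--842.

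\bibitem{Rychkov} V.~S.~Rychkov, On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains, Journal of the London Mathematical Society 60 (1999) 237--257.

\bibitem{Sibuya} M.~Sibuya, Generalized hypergeometric, digamma and trigamma distributions, Annals of the Institute of Statistical Mathematics 31 (1979) 373--390.

\bibitem{Bremaud} P.~Br\'emaud, Point Processes and Queues: Martingale Dynamics, Springer, 1981.

\end{thebibliography}

\end{document}
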